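# On the convergence of a barrier algorithm for linearly constrained optimization: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrier methods that keep their iterates feasible can be interrupted at any time and still deliver a usable point. Birgin, Gardenghi, Martínez, and Santos proved the global convergence of such a method for linearly constrained problems. They assumed a twice continuously differentiable objective, independent equality constraints, a strictly feasible starting point, bounded inner iterates, and corrected Hessians that are uniformly positive definite on the kernel of the constraint matrix. We give a short proof of their theorems, for the same algorithm and under the same assumptions. The proof follows a single convergent subsequence. It needs no lower bound on the step sizes and no preliminary bound on the search directions or on the equality multipliers. Boundedness of the inner iterates is used only to ensure that they have a limit point.

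**Keywords** Barrier methods · Linear constraints · Line search · Global convergence

**Mathematics Subject Classification** 65K05 · 90C30 · 90C51

## 1 Introduction

A practical interior-point code surrounds Newton's method with safeguards. The Hessian is shifted, the step is shortened to stay inside the bounds and again to obtain descent, and the multipliers are damped and then clipped. A convergence proof that controls each safeguard separately becomes long, and it is hard to tell from it which ones matter. It is therefore useful to have a proof that asks as little as possible of each.

We consider the problem

$$\text{Minimize } f(x) \text{ subject to } Ax=b \text{ and } \ell\le x\le u, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is of class $C^2$, $A\in\mathbb R^{m\times n}$ has rank $m<n$, and some bounds may be infinite. Its feasible set is denoted by $\mathcal F$, and $\mathcal F_0=\{x\in\mathcal F\mid \ell<x<u\}$.

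The logarithmic barrier goes back to Frisch (1955) and to Fiacco and McCormick (1968). Birgin et al. (2021), following the dissertation of Gardenghi (2014), combined it with safeguards from Ipopt (Wächter and Biegler 2006) in a method for (1) whose iterates remain in $\mathcal F_0$. Their analysis, which draws on Chen and Goldfarb (2006), assumes bounded inner iterates and corrected Hessians that are uniformly positive definite on the kernel of $A$. Its central result is that limit points of the inner iterations are stationary for the barrier subproblem. It follows that each subproblem is solved to the required precision in finite time, and that primal–dual limit points of the outer iterations satisfy the KKT conditions of (1).

We prove all these statements. The argument rests on two observations: (i) once a limit point exists, sufficient decrease forces the *displacements* to zero, so near that point the accepted step cannot be the one cut off by the fraction-to-the-boundary rule; (ii) consequently, either the search direction equals the displacement, or twice the displacement was rejected by the line search, and in both cases the direction is small. The multipliers are then read off from the Newton equations.

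The estimate behind (ii) is not new. Examining the last rejected trial of the Armijo (1966) rule is a classical device; see Calamai and Moré (1987) and Bertsekas (1999). The closest forms of it that we know are those of Kanzow and Mehlitz (2022, Props. 3.4 and 3.5), for proximal gradient methods, and Mannel (2024, Eq. (13)), for unconstrained L-BFGS. The former also begin by showing that the displacements vanish. Our contribution is to show that, because of (i), this estimate applies directly to the safeguarded primal–dual method and replaces the uniform estimates on which its analysis was built.

Section 2 recalls the method and Section 3 contains the proof. Section 4 compares it with earlier arguments, and Section 5 closes with some remarks.

**Notation** The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $e=(1,\dots,1)^T$. Inequalities between vectors hold componentwise.

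## 2 The barrier method

Collect the slacks $x_i-\ell_i$ and $u_i-x_i$ of the finite bounds in one vector $s(x)=Bx-c$, and their multipliers in one vector $z$. In the notation of Birgin et al. (2021), $B^Tz=z_\ell-z_u$. Infinite bounds carry neither a multiplier nor a complementarity equation. For $\mu>0$, the barrier subproblem is

$$\text{Minimize } \varphi(x)=f(x)-\mu\sum_i\log s_i(x) \text{ subject to } Ax=b. \tag{2}$$

Let $S(x)=\operatorname{diag}(s(x))$ and $y(x)=\mu S(x)^{-1}e$, so that $\nabla\varphi(x)=\nabla f(x)-B^Ty(x)$. The first-order conditions of (2) are

$$\nabla f(x)+A^T\lambda-B^Tz=0,\qquad Ax=b,\qquad S(x)z=\mu e. \tag{3}$$

At a feasible point, their violation is measured by

$$E_\mu(x,\lambda,z)=\max\left\{\|\nabla f(x)+A^T\lambda-B^Tz\|_\infty,\ \|S(x)z-\mu e\|_\infty\right\}, \tag{4}$$

which is also defined for $\mu=0$.

Given $x^j\in\mathcal F_0$ and $z^j>0$, write $S_j=S(x^j)$ and $Z_j=\operatorname{diag}(z^j)$. Newton's method for (3), with the Hessian shifted by $\xi_j\ge0$, gives a direction $d^j$ and new multipliers $\lambda^{j+1}$ and $\hat z^{j+1}$ through

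$$H_j=\nabla^2f(x^j)+B^TS_j^{-1}Z_jB+\xi_jI, \tag{5}$$

$$H_jd^j+A^T\lambda^{j+1}=-\nabla\varphi(x^j),\qquad Ad^j=0, \tag{6}$$

$$\hat z^{j+1}=y(x^j)-S_j^{-1}Z_jBd^j. \tag{7}$$

We call $\xi_j$ *acceptable* if the matrix of system (6) has $n$ positive and $m$ negative eigenvalues. Since $A$ has rank $m$, the inertia of this matrix is $(m,m,0)$ plus the inertia of $W^TH_jW$, where the columns of $W$ form a basis of the kernel of $A$ (Nocedal and Wright 2006, Thm. 16.3). Thus, $\xi_j$ is acceptable exactly when $H_j$ is positive definite on that kernel.

The three algorithms of Birgin et al. (2021) can now be stated. Their constants satisfy $\varepsilon_{\rm tol},\kappa_\varepsilon,\xi_{\rm ini}>0$; $\kappa_\mu,\gamma,\tau_{\min}\in(0,1)$; $\theta_\mu\in(1,2)$; $\kappa_z\ge1$; $0<\xi_{\min}<\xi_{\max}$; and $0<\kappa_\xi^-<1<\kappa_\xi^+<\bar\kappa_\xi^+$. The index $k$ is reserved for outer iterations and the index $j$ for inner iterations.

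---

**Algorithm 1: Outer iterations**

**Input.** $x^0\in\mathcal F_0$, $\lambda^0$, $z^0>0$, and $\mu_0>0$. For $k=0,1,\dots$:

**Step 1.1.** Stop if $E_0(x^k,\lambda^k,z^k)\le\varepsilon_{\rm tol}$.

**Step 1.2.** Run Algorithm 2 from $(x^k,\lambda^k,z^k)$ with $\mu=\mu_k$, and call its output $(x^{k+1},\lambda^{k+1},z^{k+1})$.

**Step 1.3.** Set $\mu_{k+1}=\min\{\kappa_\mu\mu_k,\mu_k^{\theta_\mu}\}$.

---

**Algorithm 2: Inner iterations**

**Input.** $x^0\in\mathcal F_0$, $\lambda^0$, $z^0>0$, and $\mu>0$. Put $\tau=\max\{\tau_{\min},1-\mu\}$. For $j=0,1,\dots$:

**Step 2.1.** Return $(x^j,\lambda^j,z^j)$ if $E_\mu(x^j,\lambda^j,z^j)\le\kappa_\varepsilon\mu$.

**Step 2.2.** Obtain $\xi_j$ from Algorithm 3, and $d^j$, $\lambda^{j+1}$, and $\hat z^{j+1}$ from (5)–(7).

**Step 2.3.** Let $\alpha_j^{\max}$ be the largest $\alpha\in(0,1]$ such that

$$s(x^j+\alpha d^j)\ge(1-\tau)s(x^j). \tag{8}$$

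**Step 2.4.** Set $x^{j+1}=x^j+\alpha_jd^j$, where $\alpha_j$ is the first $\alpha$ among $\alpha_j^{\max},\alpha_j^{\max}/2,\alpha_j^{\max}/4,\dots$ such that

$$\varphi(x^j+\alpha d^j)\le\varphi(x^j)+\gamma\alpha\nabla\varphi(x^j)^Td^j. \tag{9}$$

**Step 2.5.** If $Z_jBd^j\le\mu e$, set $\bar z^{j+1}=\hat z^{j+1}$. Otherwise, obtain $\bar z^{j+1}$ by damping the step from $z^j$ to $\hat z^{j+1}$.

**Step 2.6.** Let $z^{j+1}$ be the projection of $\bar z^{j+1}$ onto the box $[\kappa_z^{-1}y(x^{j+1}),\ \kappa_z\,y(x^{j+1})]$.

---

**Algorithm 3: Inertia correction**

**Input.** The previous correction $\xi'$, which is zero at the first call.

**Step 3.1.** Return $0$ if it is acceptable.

**Step 3.2.** If $\xi'=0$, set $\xi=\xi_{\rm ini}$ and $\kappa=\bar\kappa_\xi^+$. Otherwise, set $\xi=\max\{\xi_{\min},\kappa_\xi^-\xi'\}$ and $\kappa=\kappa_\xi^+$.

**Step 3.3.** While $\xi$ is not acceptable, replace it by $\kappa\xi$, declaring failure if the new value exceeds $\xi_{\max}$. Return $\xi$.

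---

The test in Step 2.5 is condition (23) of Birgin et al. (2021). When it fails, they damp the step by a fraction-to-the-boundary rule. We omit the formula because our proofs allow any $\bar z^{j+1}$ in that case. By induction on the calls to Algorithm 3, every correction it returns satisfies

$$0\le\xi_j\le\max\{\xi_{\rm ini},\xi_{\max}\}. \tag{10}$$

## 3 Global convergence

We begin by checking that an inner iteration can be carried out.

**Lemma 1** *Let $x^j\in\mathcal F_0$ and $z^j>0$. Every $\xi_j>\|\nabla^2f(x^j)\|$ is acceptable. For any acceptable $\xi_j$, system (6) has a unique solution,*

$$\nabla\varphi(x^j)^Td^j=-(d^j)^TH_jd^j, \tag{11}$$

*Step 2.4 ends after finitely many trials, $x^{j+1}\in\mathcal F_0$, and $z^{j+1}>0$.*

*Proof* The first claim holds because $B^TS_j^{-1}Z_jB$ is positive semidefinite. An acceptable $\xi_j$ makes (6) nonsingular, and multiplying its first equation by $(d^j)^T$ gives (11). Hence $d^j$ is zero or a descent direction, and (9) holds for all small $\alpha>0$. By (8) and $Ad^j=0$, we have $x^j+\alpha d^j\in\mathcal F_0$ for all $\alpha\in[0,\alpha_j^{\max}]$. Step 2.6 gives $z^{j+1}>0$. $\square$

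As in Birgin et al. (2021), the sequence generated by Algorithm 1 or 2 means the infinite sequence obtained when the stopping test of that algorithm is disabled. The assumptions are theirs, with the same numbering.

**Assumption 1** $\mathcal F_0\ne\emptyset$.

**Assumption 2** $f$ is of class $C^2$.

**Assumption 3** In each run of Algorithm 2, the sequence $\{x^j\}$ is bounded.

**Assumption 4** There is $\sigma>0$ such that, at every inner iteration, Step 2.2 produces a matrix $H_j$ with $d^TH_jd\ge\sigma\|d\|^2$ whenever $Ad=0$.

Here, as in the original analysis, Assumption 4 presupposes that Algorithm 3 returns a correction. Remark 1 below covers the variant $\xi_{\max}=+\infty$, which never fails.

The next lemma is the core of the proof.

**Lemma 2** *Let Assumptions 1, 2, and 4 hold, and let $\{x^j\}$ be generated by Algorithm 2. If $x^{j+1}\to x^*$ along an infinite set of indices $j\in\mathcal J$, then $x^*\in\mathcal F_0$, and $x^j\to x^*$ and $d^j\to0$ along $\mathcal J$.*

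*Proof* Let $p^j=x^{j+1}-x^j=\alpha_jd^j$. By (9), (11), Assumption 4, and $\alpha_j\le1$,

$$\varphi(x^j)-\varphi(x^{j+1})\ge\gamma\sigma\alpha_j\|d^j\|^2\ge\gamma\sigma\|p^j\|^2. \tag{12}$$

So $\{\varphi(x^j)\}$ is nonincreasing. No slack vanishes at $x^*$, since otherwise $\varphi(x^{j+1})\to+\infty$ along $\mathcal J$. Thus $x^*\in\mathcal F_0$, and the monotone sequence $\{\varphi(x^j)\}$ has the finite limit $\varphi(x^*)$. Now (12) gives $p^j\to0$, whence $x^j\to x^*$ along $\mathcal J$.

If $\alpha_j=\alpha_j^{\max}<1$, some inequality in (8) is tight, that is, $[Bp^j]_i=-\tau s_i(x^j)$ for some $i$. This happens for only finitely many $j\in\mathcal J$, because $Bp^j\to0$ and $s(x^j)\to s(x^*)>0$. For every other $j\in\mathcal J$, either $\alpha_j=1$, or $2\alpha_j$ was tried and rejected.

In the first case $d^j=p^j$, and we put $w^j=x^j$. In the second case, the mean value theorem gives a point $w^j$ between $x^j$ and $x^j+2p^j$ such that

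$$\nabla\varphi(w^j)^Td^j=\frac{\varphi(x^j+2p^j)-\varphi(x^j)}{2\alpha_j}>\gamma\nabla\varphi(x^j)^Td^j .$$

Subtracting $\nabla\varphi(x^j)^Td^j$ and using (11) and Assumption 4, we get

$$\big(\nabla\varphi(w^j)-\nabla\varphi(x^j)\big)^Td^j>(1-\gamma)\sigma\|d^j\|^2 .$$

Therefore, in both cases,

$$\|d^j\|\le\|p^j\|+\frac{\|\nabla\varphi(w^j)-\nabla\varphi(x^j)\|}{(1-\gamma)\sigma}. \tag{13}$$

Along $\mathcal J$, both $x^j$ and $w^j$ tend to $x^*$, where $\nabla\varphi$ is continuous. Hence the right-hand side of (13) tends to zero. $\square$

The convergence theorem for the inner iterations follows by taking limits in the Newton equations.

**Theorem 1** *Let Assumptions 1, 2, and 4 hold, and suppose that the iterates of Algorithm 2 satisfy $x^{j+1}\to x^*$ along an infinite set of indices $j\in\mathcal J$. Then, along $\mathcal J$, the sequences $(x^{j+1},\lambda^{j+1},\bar z^{j+1})$ and $(x^{j+1},\lambda^{j+1},z^{j+1})$ converge to a common limit, which satisfies (3). In particular, every limit point of either sequence satisfies (3).*

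*Proof* All limits are taken along $\mathcal J$. By Lemma 2, $x^j\to x^*\in\mathcal F_0$ and $d^j\to0$. Put $z^*=y(x^*)$. Step 2.6 gives $0<z^j\le\kappa_zy(x^j)$ for $j\ge1$. Hence $Z_j$ is bounded along $\mathcal J$ and, by (5) and (10), so is $H_j$. It follows that

$$Z_jBd^j\to0\qquad\text{and}\qquad H_jd^j\to0 .$$

By the first limit, the test in Step 2.5 eventually holds, and (7) gives $\bar z^{j+1}\to z^*$. Each component of $z^{j+1}$ lies between the corresponding components of $\bar z^{j+1}$ and $y(x^{j+1})$, so $z^{j+1}\to z^*$ as well.

By the second limit and (6), $A^T\lambda^{j+1}\to-\nabla\varphi(x^*)$. Since $A^T$ is injective, $\lambda^{j+1}$ converges to some $\lambda^*$, and $A^T\lambda^*=-\nabla f(x^*)+B^Tz^*$. Together with $Ax^*=b$ and $S(x^*)z^*=\mu e$, this is (3). $\square$

It remains to pass to the outer iterations. This step is standard; compare Nocedal and Wright (2006, Thm. 19.1).

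**Theorem 2** *Let Assumptions 1–4 hold. Then every call to Algorithm 2 in Step 1.2 returns after finitely many iterations, and every limit point $(x^*,\lambda^*,z^*)$ of the sequence generated by Algorithm 1 satisfies $E_0(x^*,\lambda^*,z^*)=0$.*

*Proof* The function (4) is jointly continuous in $(\mu,x,\lambda,z)$. By Assumption 3, the inner iterates $x^{j+1}$ have a convergent subsequence. Along it, $E_\mu(x^{j+1},\lambda^{j+1},z^{j+1})\to0$ by Theorem 1, so the test in Step 2.1 is eventually met. Thus, for every $k$,

$$E_{\mu_k}(x^{k+1},\lambda^{k+1},z^{k+1})\le\kappa_\varepsilon\mu_k .$$

Since $\mu_k\le\kappa_\mu^k\mu_0\to0$, it suffices to take limits along a subsequence that converges to $(x^*,\lambda^*,z^*)$. $\square$

**Corollary 1** *Under Assumptions 1–4, every limit point $(x^*,\lambda^*,z^*)$ of the sequence generated by Algorithm 1 satisfies the KKT conditions of (1). If $f$ is convex, then $x^*$ is a global minimizer of (1).*

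*Proof* The relations $x^k\in\mathcal F$ and $z^k\ge0$ pass to the limit. With $E_0(x^*,\lambda^*,z^*)=0$, they are the KKT conditions. If $f$ is convex and $x\in\mathcal F$, then

$$f(x)-f(x^*)\ge\nabla f(x^*)^T(x-x^*)=(z^*)^T\big(s(x)-s(x^*)\big)=(z^*)^Ts(x)\ge0. \qquad\square$$

**Remark 1** If $\xi_{\max}=+\infty$, Algorithm 3 always succeeds, by Lemma 1. Under Assumptions 1–4, the results above hold for this variant too, because (10) was used only to bound $\{\xi_j\}$. Indeed, $C=\sup_j\|\nabla^2f(x^j)\|$ is finite by Assumption 3, and a rejected shift is at most $C$. By induction, $\xi_j\le\max\{\xi_0,\xi_{\rm ini},\xi_{\min},\bar\kappa_\xi^+C\}$.

## 4 Comparison with earlier analyses

Theorem 1 contains Theorem 1 of Birgin et al. (2021), which concerns the sequence $(x^{j+1},\lambda^{j+1},\bar z^{j+1})$. It dispenses with Assumption 3 and also covers the projected multipliers $z^{j+1}$, which are the ones used in the stopping test. Theorem 2 contains their Lemma 8 and Theorem 2, and Corollary 1 contains their two corollaries.

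Their route to Theorem 1 passes through four lemmas, three of them proved by contradiction. Table 1 shows what becomes of each.

**Table 1** Intermediate results of Birgin et al. (2021) and their counterparts

| Original step | Counterpart here |
|---|---|
| Lemma 4: uniform distance from the bounds and uniform bounds on $z^j$ | Only the given limit point is shown to be interior |
| Lemma 5: uniform bound on $H_j$ | Needed only along $\mathcal J$, where it is read from (5) |
| Lemma 6: bounds on $d^j$ and $\lambda^{j+1}$, by extracting subsequences and inverting a limit of saddle-point matrices | Not needed |
| Lemma 7: $d^j\to0$, by extracting a limit direction, running a line search at the limit with a second Armijo constant, and transferring a lower bound on the step back to the iterates | Inequality (13) |

Two textbook approaches could also be adapted to the method. The first is the theorem on gradient-related directions (Bertsekas 1999, Prop. 1.2.1), which is stated for unconstrained problems and a fixed first trial step. To adapt it, one eliminates the equality constraints, shows that the directions are bounded and gradient related, and bounds $\alpha_j^{\max}$ away from zero. One then repeats its proof by contradiction, and finally returns from stationarity to $d^j\to0$ in order to treat the multipliers.

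The second approach encloses the trial points in a compact subset of $\mathcal F_0$, takes a Lipschitz constant for $\nabla\varphi$ there, bounds the directions, and deduces a lower bound on $\alpha_j$. Lemma 2 needs the preparations of neither approach, because it compares the distance to the boundary with $p^j$, which is already known to vanish, and not with $d^j$.

The price is that our proof, like the original one, gives no iteration count. For complexity bounds based on step-size estimates, for a different line-search barrier method and convex problems, see Hamad and Hinder (2026).

## 5 Final remarks

The convergence theory of the method of Birgin et al. (2021) reduces to inequalities (12) and (13), followed by a passage to the limit in the Newton equations.

The proof also shows which features of the method are used. The form of $B$ plays no role, so general linear inequalities with a strictly feasible starting point are covered as well. The rule that damps the multipliers is irrelevant, provided that the full dual step is taken when the test in Step 2.5 holds. The matrices $H_j$ enter Lemma 2 and Theorem 1 only through Assumption 4 and their boundedness along convergent subsequences. Assumption 4 remains a hypothesis, since the inertia test certifies positive definiteness at each iteration but supplies no uniform constant $\sigma$.
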